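# Extreme Contrasts Are Communication-Optimal for Identifying Heterogeneity in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits must be exchanged to identify the components of a parameter that differ across $K$ data blocks. We extend the extreme contrast test (ECT) of Xiao, Gu and Chen so that it polls $M$ blocks and compares up to $m$ of the largest local estimates with as many of the smallest. In the Gaussian model, this test is shown to be optimal for every local distribution of the block effects and for all budgets on the uplink and on the total traffic. Whatever an interactive protocol that knows the distribution can detect, the ECT detects without knowing it, at the price of polylogarithmic factors in the bits and in the number of blocks. For sparse mixtures we obtain the exact detection boundary as a function of the sparsity and of both budgets. It connects the Ingster–Donoho–Jin boundary to the boundary of the maximum test. Feedback from the server can reduce the uplink by a power of $K$, whereas without feedback no compression scheme gains more than polylogarithmic factors over discarding blocks. The guarantees for the test extend to smooth M-estimators.

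## 1 Introduction

Distributed learning fits a model to data blocks that cannot be pooled. When the blocks share a parameter, averaging local estimators is often adequate (Zhang et al., 2013). When they share only some of its components, efficient procedures are also available (Duan et al., 2022; Gu and Chen, 2023), but these must be told which components are common. That question has to be answered over the same constrained network.

Xiao, Gu and Chen (2025) posed the problem of identifying the heterogeneous components with minimal data transmission. They proposed a Wald test for dense heterogeneity, an extreme contrast test (ECT) for sparse heterogeneity, and a combination of the two. The ECT uses one part of each sample to find the two most extreme blocks and the other part to compare them. For a $p$-dimensional parameter, all three tests collect of order $p$ numbers from each of the $K$ blocks. Their work leaves open whether this traffic is necessary, what can be detected with less, and which test should then be used.

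Without communication constraints, the detection boundary for sparse Gaussian mixtures is due to Ingster (1997) and Donoho and Jin (2004); see Cai and Wu (2014) for general mixtures. Under such constraints, Shamir (2014), Braverman et al. (2016), Amiraz et al. (2022) and Szabó et al. (2023) studied a signal that is the same on all machines. Kazemi et al. (2025) and Kazemi and Jog (2026) characterized the sample and information complexities of testing between two known distributions. In these testing problems the null distribution is known. A block can therefore judge whether its data are unusual and remain silent otherwise, as censoring sensors do (Rago et al., 1996). A test of homogeneity is different, because the common value is unknown and telling a block what is usual also costs bits.

This paper determines the resulting trade-off. We give a family of tests, ECT$(m,M)$, whose power is governed by an explicit signal-to-noise ratio. Our main result is that the same ratio governs the power of *every* interactive protocol with a comparable budget. The family is thus optimal, up to polylogarithmic factors, separately at each distribution of the block effects. For the sparse alternatives of Xiao et al. (2025) these factors are immaterial, and we obtain the detection boundary with its exact constant.

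The lower bound builds on three established ideas: the Hellinger decomposition of Jayram (2009), as used by Braverman et al. (2016); the conditional information method of Bar-Yossef et al. (2004); and the link-by-link accounting of Braverman et al. (2013). Two steps are new. We charge the center of the likelihood ratio to the uplink and its tails to the total traffic, which removes the need for a bounded likelihood ratio. We then control both parts by the signal-to-noise ratio of the ECT, through Tweedie's formula (Efron, 2011).

Section 2 gives the setting. Section 3 introduces the test and Section 4 establishes its optimality. Section 5 derives the exact boundary, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries and Notations

We write $C$ and $c$ for positive absolute constants that may change between lines, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Entropy and mutual information, in nats, are $H$ and $I$. For discrete laws, let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The total variation distance is at most $h$, and $h^2$ is bounded both by $2$ and by the Kullback–Leibler divergence.

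There are $K$ blocks with $n$ observations each. Fix a level $\alpha\in(0,1)$ and a number $\ell$ such that
$$\ell\ge\max\{8,\log(nKp/\alpha)\},\qquad n\ge 200\,\ell .$$
All logarithmic factors are expressed through $\ell$. The parameter $\theta_k^*\in\mathbb R^p$ of block $k$ has components
$$\theta^*_{kj}=\theta_{0j}+\xi_{kj}/\sqrt n,$$
where $\theta_0\in[-1,1]^p$ is unknown. The effect vectors are i.i.d. over $k$. The law $G_j$ of $\xi_{kj}$ belongs to the class $\mathcal G$ of mean-zero laws on $[-\sqrt\ell,\sqrt\ell]$; a nonzero mean would be absorbed in $\theta_0$. Given the effects, all observations are independent.

The goal is to identify $S=\{j:G_j\ne\delta_0\}$. The family-wise error rate (FWER) of an estimate $\widehat S$ is $\mathrm P(\widehat S\not\subset S)$. In the *Gaussian model*, the observations of block $k$ are $N(\theta_k^*,I_p)$.

A *protocol* has at most $e^\ell$ rounds. In each round the server sends each block a binary string over its own link, and the block replies with a binary string. Strings may be empty, and shared randomness is free. At the end the server announces $\widehat S$.

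A protocol has *budgets* $(U,V)$, with $U,V\ge1$, if the expected total length of the replies is always at most $pU$, and that of the strings in both directions is at most $pV$. Thus $U$ and $V$ are the uplink and the total traffic per component, summed over all blocks. Free broadcasting corresponds to $V=\infty$. A one-round protocol needs no downlink, so it has $V=U$.

For our test, each block splits its sample into parts of sizes $n_1=n-n_2$ and $n_2=\lceil n/\ell\rceil$. Hence $\gamma=n_2/n\in[1/\ell,2/\ell]$. From part $s$ it computes estimates $\widehat\theta^{[s]}_{kj}$. These are clipped to $[-e^\ell,e^\ell]$ and rounded to multiples of $e^{-\ell}$, so each takes $O(\ell)$ bits. As in the signal-to-noise comparison of Xiao et al. (2025), the blocks have a common asymptotic variance, which we scale to one. The integer $m$ below is the number of pairs that the test will contrast.

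**Assumption 1 (Gaussian approximation).** For each $k,j,s$ there is a variable $Z^{[s]}_{kj}$, determined by the effects, that part of the sample and its own auxiliary randomness, such that, given the effects, $Z^{[s]}_{kj}\sim N(0,1)$ and
$$\mathrm P\Big(\big|\sqrt{n_s}\,(\widehat\theta^{[s]}_{kj}-\theta^*_{kj})-Z^{[s]}_{kj}\big|>m^{-1/2}\Big)\le\zeta .$$

In the Gaussian model, sample means satisfy this for all $m\le K$ with $\zeta=e^{-3\ell}$, because only rounding and clipping contribute. The next result covers M-estimation under conditions of the kind used by Xiao et al. (2025).

**Proposition 1 (Smooth M-estimators).** Let $p$ and $d\ge2$ be fixed. Suppose that the following hold uniformly in $k$ and in the effects.

- The loss is convex on a convex parameter space containing a ball of fixed radius about $\theta_k^*$. On this ball its Hessian is Lipschitz, with a factor $b(X)$.
- At $\theta_k^*$, the gradient has mean zero and the eigenvalues of the mean Hessian are bounded away from zero.
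- The gradient and the Hessian at $\theta_k^*$, and $b(X)$, have bounded moments of order $2d$.
- The sandwich standard deviation of each component is $1+O(\sqrt{\ell/n})$.

Then the local M-estimators satisfy Assumption 1 with $\zeta=O\{(m\ell/n)^{d/2}+n(m\ell/n)^d\}$.

## 3 An Extreme Contrast Test with Many Pairs

### 3.1 The Procedure

Let $4m\le M\le K$. For each component $j$, rank the blocks by $\widehat\theta^{[1]}_{kj}$, breaking ties by their labels. Among $M$ polled blocks, let $k_l^+$ and $k_l^-$ be the $l$-th highest and the $l$-th lowest. Define
$$T_i^{(j)}=\sqrt{\frac{n_2}{2i}}\;\sum_{l=1}^i\Big(\widehat\theta^{[2]}_{k_l^+j}-\widehat\theta^{[2]}_{k_l^-j}\Big),\qquad 1\le i\le m .$$
For $i=1$ and $M=K$ this is the statistic of Xiao et al. (2025), with known variance. The extreme blocks can be found without hearing from most of the others, by forwarding running thresholds as in distributed sampling (Cormode et al., 2012).

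**Algorithm 1: ECT$(m,M)$**

1. The server draws $M$ blocks without replacement, in random order.
2. In round 1, the first $2m$ blocks report both estimates of every component.
3. In round $t+1$, the server contacts the next $2^tm$ blocks, or all that remain. For each $j$, it sends them the $m$-th highest and the $m$-th lowest first-part estimate among the $2^tm$ earlier blocks, with their labels.
4. A contacted block reports $(j,\widehat\theta^{[1]}_{kj},\widehat\theta^{[2]}_{kj})$ only for those $j$ in which it ranks above the former or below the latter.
5. After all $M$ blocks have been contacted, $j\in\widehat S$ if $\max_{i\le m}T_i^{(j)}>\sqrt{2\log(pm/\alpha)}+\sqrt2$.

By induction, the server always holds the reports of the $m$ highest and the $m$ lowest blocks contacted so far.

**Theorem 1 (Cost and FWER).** ECT$(m,M)$ uses $\lceil\log_2(M/m)\rceil$ rounds and has budgets $(Cm\ell^2,CM\ell)$. Under Assumption 1, its FWER is at most $\alpha+2pm\zeta$.

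Only the $2m$ contrasted blocks contribute approximation error to the FWER. For M-estimators, it is therefore $m$ rather than $K$ that must be small relative to $n$. If a contacted block had to spend one bit to say that it has nothing to report, the uplink would grow by $M$ bits in all. This is absorbed in the stated budget once $p\ge M/m$.

### 3.2 The Signal-to-Noise Ratio

Let $Y=\xi+Z$, where $\xi\sim G$ and $Z\sim N(0,1)$ are independent, and let $y_a$ be the $a$-quantile of $Y$. For $0<a\le1/2$, define
$$\Delta_G(a)=\mathbb E(\xi\mid Y>y_{1-a})-\mathbb E(\xi\mid Y<y_a),\qquad
\Gamma_G(m,M)=\max_{1\le i\le m}\sqrt i\,\Delta_G(i/M).$$
Thus $\Delta_G(a)$ is the true gap between the blocks that look largest and those that look smallest. The quantity $\Gamma_G$ is the signal-to-noise ratio for confirming this gap.

**Theorem 2 (Power of the ECT).** There is an absolute constant $C_0$ such that, under Assumption 1, $\Gamma_{G_j}(m,M)\ge C_0\ell$ implies
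$$\mathrm P(j\notin\widehat S)\le Ce^{-2\ell}+2M\zeta .$$

In the Gaussian model, all such components are found simultaneously with probability at least $1-Ce^{-\ell}$. In the setting of Proposition 1, they are found with probability tending to one if $\ell=O(\log n)$, $m\le n^{1-\eta}$ for some fixed $\eta>0$, and $d$ is large enough.

## 4 Optimality among All Protocols

A competing protocol may know $G$, encode many components jointly, revisit blocks and convey information through silence. The next theorem shows that $\Gamma_G$ still limits its power. Let $\mathrm P_{\theta_0}$ denote the Gaussian model with $S=\emptyset$, and let $\mathrm P_{\theta_0,j,G}$ denote the one with $S=\{j\}$ and $G_j=G$. Define the advantage
$$\mathrm{Adv}(\theta_0,j)=\mathrm P_{\theta_0,j,G}(\widehat S\ne\emptyset)-\mathrm P_{\theta_0}(\widehat S\ne\emptyset).$$

**Theorem 3 (Lower bound for interactive protocols).** Let $G\in\mathcal G$, and let $m,M$ be positive integers with $4m\le M\le e^{2\ell}$. For every protocol with budgets $(U,V)$, there are $\theta_0$ and $j$ such that
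$$\mathrm{Adv}(\theta_0,j)^2\le C\big\{1+\Gamma_G(m,M)^2\big\}\left\{\frac{\ell^2\,(U\wedge K)}{m}+\frac{\ell^4\,(V\wedge K)}{M}\right\}.$$
The budgets need only hold when $S=\emptyset$.

Theorems 1–3 yield the main result.

**Theorem 4 (Optimality at every effect distribution).** There is an absolute constant $C_1$ with the following property in the Gaussian model. Let $G\in\mathcal G$. Suppose that some protocol on $K_0\le K$ blocks, with budgets $U\le V$, has $\mathrm{Adv}(\theta_0,j)\ge1/4$ for all $\theta_0$ and $j$. Put
$$m=\lceil C_1\ell^4(U\wedge K_0)\rceil,\qquad M=\lceil C_1\ell^6(V\wedge K_0)\rceil,$$
and suppose that $M\le K$. Then ECT$(m,M)$ has budgets $(C\ell^6U,C\ell^7V)$ and, with probability at least $1-\alpha-Ce^{-\ell}$,
$$\{j:G_j=G\}\subset\widehat S\subset S .$$

*Proof.* Theorem 3, applied to the $K_0$ blocks, gives $1/16\le 2C\{1+\Gamma_G(m,M)^2\}/(C_1\ell^2)$. For large $C_1$, this forces $\Gamma_G(m,M)\ge C_0\ell$. Now apply Theorems 1 and 2. ∎

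The competitor only has to notice, with constant advantage, that some component is heterogeneous. The ECT names all such components, and its tuning does not involve $G$.

For a one-round competitor we have $V=U$, and the ECT in Theorem 4 polls only $O(\ell^6U)$ blocks. These could simply report everything at once. Hence, without feedback, no encoding gains more than polylogarithmic factors over discarding blocks.

For a dense example, let $G$ put mass $1/2$ at each of $\pm\mu$, with $\mu\le1$. Then $\mathbb E(\xi\mid Y)=\mu\tanh(\mu Y)$, so
$$c\sqrt m\,\mu^2\le\Gamma_G(m,M)\le C\sqrt{m\ell}\,\mu^2 .$$
Up to powers of $\ell$, the necessary and sufficient uplink is $\mu^{-4}$ bits per component, whatever the downlink. Near the centralized rate $\mu\asymp K^{-1/4}$, the $p$ numbers per block used by the Wald test are therefore needed, up to such factors.

## 5 The Exact Boundary under Sparse Local Alternatives

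Consider the alternative of Xiao et al. (2025), in which a block is shifted by $\mu/\sqrt n$ with probability $\epsilon$, where
$$\epsilon=K^{-\beta},\qquad \mu=\sqrt{2r\log K},\qquad 0<\beta<1,\quad r>0 .$$
After centering, $G$ is the law of $\mu(B-\epsilon)$ with $B\sim\mathrm{Bernoulli}(\epsilon)$. Let the budgets be $U=K^u$ and $V=K^v$, where $0<u\le v\le1$. Define
$$\rho(\beta;u,v)=\begin{cases}
0, & \beta\le u/2,\\[2pt]
\big(\sqrt{v-u}-\sqrt{v-u/2-\beta}\,\big)^2, & u/2<\beta\le(3v-u)/4,\\[2pt]
\beta-v/2, & (3v-u)/4<\beta\le 3v/4,\\[2pt]
\big(\sqrt v-\sqrt{v-\beta}\,\big)^2, & 3v/4<\beta<v,\\[2pt]
\infty, & \beta>v .
\end{cases}$$

**Theorem 5 (Detection boundary under both budgets).** In the Gaussian model, fix $\beta,r,u,v$ with $\beta\ne v$. Let $K\to\infty$ with $2r\log K\le\ell=K^{o(1)}$.

(i) If $r>\rho(\beta;u,v)$, then ECT$(\lfloor K^u/\ell^3\rfloor,\lfloor K^v/\ell^2\rfloor)$ eventually has budgets $(K^u,K^v)$. It satisfies $\mathrm P(\widehat S\ne S)\le\alpha+o(1)$, uniformly over $\theta_0$ and over all choices $G_j\in\{\delta_0,G\}$.

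(ii) If $r<\rho(\beta;u,v)$, then every protocol with budgets $(K^u,K^v)$ and FWER at most $\alpha$ has
$$\inf_{\theta_0,j}\mathrm P_{\theta_0,j,G}(j\in\widehat S)\le\alpha+o(1).$$
When $v=1$, this remains true with $V=\infty$.

For $u=v=1$, $\rho$ is the Ingster–Donoho–Jin boundary. Sample splitting therefore costs nothing at the level of the boundary when $\gamma\asymp1/\ell$. By comparison, the guarantee of Xiao et al. (2025) for the ECT requires $r>(1-\sqrt{1-\beta})^2/(1-\gamma)$, and they recommend $\gamma=2/3$.

For $v=1$ and $u\downarrow0$, $\rho$ tends to $(1-\sqrt{1-\beta})^2$ for every $\beta$. This is the boundary of the maximum test, which is suboptimal for $\beta<3/4$ when the data can be pooled. It is exactly the limit of what can be detected as the uplink exponent vanishes.

For $1/2<\beta<3/4$, the centralized boundary is attained if and only if $v=1$ and $u\ge3-4\beta$. At $\beta=0.7$, for instance, an uplink of $K^{0.2}$ bits per component attains it with feedback. A one-round protocol with the same uplink is powerless for every $r$.

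## 6 Conclusions

This paper determines the communication needed to identify locally heterogeneous components. Contrasting the most extreme blocks is optimal at every effect distribution and every pair of budgets, up to polylogarithmic factors (Theorem 4). For sparse mixtures it attains the exact boundary (Theorem 5). The uplink determines how many blocks can be contrasted, and the total traffic determines how many can be searched.

The lower bounds are proved in the Gaussian model, so they apply to every class of models that contains it. The matching guarantees for general M-estimators require enough moments and $m\ll n$. We have not optimized the powers of $\ell$. Blocks of unequal precision, and effects far larger than the local noise, are left for future work.

## Appendix A Proofs for Main Theorems

### A.1 Proof for Theorem 1

Condition on the data. The order of contact is uniformly random and independent of the ranking. A block contacted in round $t+1$ therefore ranks above the $m$-th highest of the $2^tm$ earlier blocks with probability $m/(2^tm+1)$. The same holds at the lower end. Each round thus produces at most $2m$ reports per component in expectation. There are at most $2\ell$ rounds, and a report takes $O(\ell)$ bits. Moreover, each polled block sends and receives at most $Cp\ell$ bits. This proves the budgets.

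Now condition on the effects, the order of contact, and the first parts with their auxiliary randomness. The labels $k_l^\pm$ are then fixed and distinct, and the $Z^{[2]}_{kj}$ are independent standard normal variables over $k$. Except with probability $2m\zeta$, we have for all $i\le m$
$$\Big|T_i^{(j)}-\sqrt{\frac{\gamma}{2i}}\sum_{l\le i}\big(\xi_{k_l^+j}-\xi_{k_l^-j}\big)-N_i\Big|\le\frac{2i\,m^{-1/2}}{\sqrt{2i}}\le\sqrt2, \tag{1}$$
where $N_i=(2i)^{-1/2}\sum_{l\le i}(Z^{[2]}_{k_l^+j}-Z^{[2]}_{k_l^-j})\sim N(0,1)$. If $j\notin S$, the effects vanish, and $\max_iN_i$ exceeds $\sqrt{2\log(pm/\alpha)}$ with probability at most $\alpha/p$. Summing over $j$ completes the proof. ∎

### A.2 Proof for Theorem 2

Let $\kappa=(1-\gamma)^{-1/2}\le\sqrt2$. Define $\widetilde\Delta_G$ like $\Delta_G$, with $W=\xi+\kappa Z$ in place of $Y$.

**Lemma 1.** For $G\in\mathcal G$ and $e^{-\ell}\le a\le1/2$, we have $\widetilde\Delta_G(a)\ge c\,\Delta_G(a)-2\sqrt\ell\,e^{-\ell}$.

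Drop the index $j$, and let $i$ attain the maximum in $\Gamma=\Gamma_G(m,M)$. Lemma 1 gives $\sqrt i\,\widetilde\Delta_G(i/M)\ge c\Gamma-2$. Since $\Delta_G\le2\sqrt\ell$ and $\Gamma\ge C_0\ell$, we also have $i\ge2\ell$ when $C_0\ge3$.

For the polled blocks, put $W_k=\xi_k+\kappa Z_k^{[1]}$. The pairs $(\xi_k,W_k)$ are i.i.d. copies of $(\xi,W)$. Except with probability $M\zeta$, every $\widehat W_k=\sqrt n(\widehat\theta_k^{[1]}-\theta_0)$ is within $\delta=\sqrt{2/m}\le\ell^{-1/2}$ of $W_k$.

Let $y$ satisfy $\mathrm P(W>y)=i/M$, so that $y\le3\sqrt\ell$. Among the polled blocks, define
$$A=\{k:W_k>y\},\qquad A'=\{k:\widehat W_k>y\},\qquad \widehat A=\{k_1^+,\dots,k_i^+\},$$
and let $N$ count those with $|W_k-y|\le\delta$. Then $|A\triangle A'|\le N$. The sets $A'$ and $\widehat A$ are nested, so $|A'\triangle\widehat A|=\big||A'|-i\big|$. It follows that
$$|A\triangle\widehat A|\le\big||A|-i\big|+2N .$$

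The inequality $\varphi(t)\le(1+t_+)\bar\Phi(t)$ shows that the hazard rate of $W$ is at most $C\sqrt\ell$ on $(-\infty,4\sqrt\ell]$. Hence $\mathrm P(W>y\pm\delta)$ lies within a factor $e^{C\delta\sqrt\ell}$ of $i/M$, and
$$\mathbb EN\le Ci\delta\sqrt\ell\le C\sqrt{i\ell}.$$
Bernstein's inequality and $i\ge\ell$ now give, with probability at least $1-Ce^{-2\ell}$,
$$N+\big||A|-i\big|\le C\sqrt{i\ell},\qquad \Big|\sum_{k\in A}\xi_k-i\,\mathbb E(\xi\mid W>y)\Big|\le C\ell\sqrt i .$$
For the last bound, the summands $\xi_k1\{W_k>y\}$ are bounded by $\sqrt\ell$ and have total variance at most $i\ell$. Consequently,
$$\sum_{k\in\widehat A}\xi_k\ge i\,\mathbb E(\xi\mid W>y)-C\ell\sqrt i .$$

The same argument applies to the $i$ lowest blocks. Also, $N_i\ge-2\sqrt\ell$ except with probability $e^{-2\ell}$. By (1),
$$T_i\ge\sqrt{\gamma/2}\,(c\Gamma-C\ell)-2\sqrt\ell-\sqrt2 .$$
Since $\gamma\ge1/\ell$, this exceeds $\sqrt{2\ell}+\sqrt2$, and hence the critical value, when $C_0$ is large. The exceptional probabilities sum to at most $Ce^{-2\ell}+2M\zeta$. ∎

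### A.3 Proof for Theorem 3

Write $\Gamma=\Gamma_G(m,M)$ and $A_*=8(1+\Gamma)\sqrt\ell$. We may assume that $m\ge A_*^2$, since otherwise the claimed bound exceeds one for large $C$. Let $q$ be the density of $\xi+Z$, and put
$$w=\frac{(q-\varphi)^2}{q+\varphi}.$$

**Lemma 2.** We have $w\le C(A_*^2/m)\,\varphi+w_1$, where $0\le w_1\le2q$ and $\int w_1\le CA_*^2\ell/M$.

*Step 1: reduction to a deterministic protocol.* Let $Y_k$ be $\sqrt n$ times the sample mean of block $k$, and let $\vartheta=\sqrt n\,\theta_0$. Under $\mathrm P_{\theta_0}$, the variables $Y_{kj}-\vartheta_j$ are i.i.d. with density $\varphi$. Under $\mathrm P_{\theta_0,j,G}$, those of component $j$ have density $q$ instead.

Let $\omega$ collect all random coins and all residuals from the sample means. It is independent of $(Y_k)$, and its law does not involve the parameters. Given $\omega$, the protocol is a deterministic function of $(Y_k)$. We argue conditionally on $\omega$ and average over it. This is legitimate because the bounds below are affine in the expected message lengths. We suppress $\omega$ from the notation.

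Let $\Pi_k$ be the list of strings on link $k$, and let $\Pi=(\Pi_1,\dots,\Pi_K)$. Let $A_{k,\sigma}$ be the set of inputs for which block $k$, on receiving the downlink strings in $\sigma$, gives the replies in $\sigma$. Then
$$1\{\Pi=\pi\}=s(\pi)\prod_k1\{Y_k\in A_{k,\pi_k}\},\qquad
1\{\Pi_k=\sigma\}=1\{Y_k\in A_{k,\sigma}\}\,1\{Y_{-k}\in B_{k,\sigma}\}. \tag{2}$$
Here $s(\pi)$ indicates that $\pi$ follows the server's rule. The set $B_{k,\sigma}$ consists of the inputs of the other blocks for which the replies in $\sigma$ elicit the downlink strings in $\sigma$.

Let $R$ be the smallest even integer with $R\ge10\sqrt\ell$, so that $R\le\sqrt n$. Draw $\vartheta$ uniformly from $[-R,R]^p$. All entropies and mutual informations refer to this prior and to $S=\emptyset$. We write $\mathbb E_j$ for expectation conditional on $|\vartheta_j|\le R/2$, an event of probability $1/2$.

*Step 2: bits bound entropy.* Put $\eta=e^{-2\ell}$. Give the empty string probability $1-\eta$, and each string of length $l\ge1$ probability $\eta4^{-l}$. By Gibbs' inequality, a list of $N$ strings with expected total length $b$ has entropy at most $2N\eta+b\log(4/\eta)$. There are at most $2e^{2\ell}$ strings in all, and the replies determine $\Pi$. Hence
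$$H(\Pi)\le C\ell pU,\qquad \sum_kH(\Pi_k)\le C\ell pV. \tag{3}$$

*Step 3: one link at a time.* Fix $\vartheta$ and $j$. For $J\subset[K]=\{1,\dots,K\}$, let $Q_J$ be the law of $\Pi$ when $Y_{kj}-\vartheta_j$ has density $q$ for $k\in J$, and all other entries follow the null.

**Lemma 3 (Jayram, 2009; Braverman et al., 2016).** We have $h^2(Q_\emptyset,Q_{[K]})\le4\sum_kh^2(Q_\emptyset,Q_{\{k\}})$.

By (2), the ratio $Q_{\{k\}}(\pi)/Q_\emptyset(\pi)$ depends only on $\pi_k$. So $h(Q_\emptyset,Q_{\{k\}})$ equals the distance between the two corresponding laws of $\Pi_k$. Let $\nu_\vartheta$ be the null law of $\Pi_k$, and let $\nu_{\vartheta,y}$ be its law given $Y_{kj}=y$. Put
$$d_{kj}(\vartheta,z)=h^2(\nu_{\vartheta,\vartheta_j+z},\nu_\vartheta),\qquad
\Lambda(z)=\frac1p\sum_{j,k}\mathbb E_j\,d_{kj}(\vartheta,z)\le2K .$$

**Lemma 4.** Let $(\nu_z)$ be a measurable family of laws on a countable set, with mixtures $\nu_\varphi=\int\nu_z\varphi(z)\,dz$ and $\nu_q=\int\nu_zq(z)\,dz$. Then $h^2(\nu_\varphi,\nu_q)\le6\int h^2(\nu_z,\nu_\varphi)\,w(z)\,dz$.

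Lemmas 3 and 4 give
$$\frac1p\sum_j\mathbb E_j\,h^2(Q_\emptyset,Q_{[K]})\le24\int\Lambda(z)w(z)\,dz. \tag{4}$$

*Step 4: the uplink bounds $\Lambda$ on average.* Since $h^2$ is at most the Kullback–Leibler divergence,
$$\mathbb E_j\int d_{kj}(\vartheta,z)\varphi(z)\,dz\le2I(Y_{kj};\Pi_k\mid\vartheta). \tag{5}$$
The $Y_{kj}$ are independent given $\vartheta$, so $\sum_{j,k}I(Y_{kj};\Pi\mid\vartheta)\le H(\Pi)$. Together with (3) and $\Lambda\le2K$, this yields
$$\int\Lambda\varphi\le C\ell\,(U\wedge K). \tag{6}$$

*Step 5: the total traffic bounds $\Lambda$ pointwise.* This step uses the fact that the common value is unknown.

**Lemma 5.** For every $k$ and every $|z|\le R/2$, we have $\sum_j\mathbb E_j\,d_{kj}(\vartheta,z)\le CR^2H(\Pi_k)$.

With (3) and $\Lambda\le2K$, it follows that
$$\Lambda(z)\le C\ell^2(V\wedge K)\qquad\text{for }|z|\le R/2. \tag{7}$$

*Step 6: conclusion.* Insert Lemma 2 into (4), using (6) for its first term and (7) for its second. The range $|z|>R/2$ contributes at most $8K\bar\Phi(4\sqrt\ell)\le1/M$ to $\int\Lambda w_1$. The left side of (4) is therefore at most
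$$CA_*^2\left\{\frac{\ell\,(U\wedge K)}m+\frac{\ell^3(V\wedge K)}M\right\}.$$
For some $j$ and $\vartheta$, the average over $\omega$ of $h^2(Q_\emptyset,Q_{[K]})$ obeys the same bound. Since $\widehat S$ is a function of $(\omega,\Pi)$, this average is at least $\mathrm{Adv}(\theta_0,j)^2$. ∎

### A.4 Proof for Theorem 5

For $x\ge0$, put
$$f(x)=\frac{v+x}2-\beta-(\sqrt x-\sqrt r)_+^2 .$$
We first show that $\max_{[v-u,v]}f$ is positive if $r>\rho$ and negative if $r<\rho$. This is clear when $\beta>v$.

Let $\beta<v$. Then $f(x)\ge0$ if and only if $x\ge2\beta-v$ and
$$\sqrt r\ge e(x):=\sqrt x-\sqrt{(v+x)/2-\beta}.$$
The same equivalence holds with all inequalities strict. Differentiation shows that $e$ decreases for $x<4\beta-2v$ and increases afterwards. Its minimum over the admissible part of $[v-u,v]$ is thus attained at the point $x^*$ of $[v-u,v]$ nearest to $4\beta-2v$. Substitution gives $e(x^*)_+^2=\rho(\beta;u,v)$, and the claim follows by continuity.

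The gap $\Delta_G$ is unchanged by a shift, so we may work with $Y=\mu B+Z$. For $y=\sqrt{2x\log K}$, put
$$N_0=M(1-\epsilon)\bar\Phi(y),\qquad N_1=M\epsilon\,\bar\Phi(y-\mu).$$
We use $\bar\Phi(t\sqrt{2\log K})=K^{-t_+^2+o(1)}$, which holds uniformly for bounded $t$.

(i) Choose $x\in(v-u,v)$ with $f(x)>0$. Then $N_0=K^{v-x+o(1)}$, so $i=\lfloor N_0\rfloor$ eventually lies in $[1,m]$. Also, $N_1/\sqrt{N_0}=K^{f(x)+o(1)}$ and $N_1/(\epsilon N_0)\to\infty$. The posterior probability of $B=1$ increases with $Y$, and $y_{1-i/M}\ge y$. Hence, for large $K$,
$$\Delta_G(i/M)\ge\mu\Big(\frac{N_1}{N_0+N_1}-\epsilon\Big)\ge\frac\mu4\Big(1\wedge\frac{N_1}{N_0}\Big).$$
Thus $\Gamma_G(m,M)\ge c\,\{\sqrt{N_0}\wedge(N_1/\sqrt{N_0})\}$, which grows as a positive power of $K$. Since $\ell=K^{o(1)}$ and $\ell\to\infty$, Theorems 1 and 2 give the assertion.

(ii) Choose $\eta\in(0,1/2)$ such that $f\le-\eta$ on $[(v-u-\eta)_+,v+\eta]$. Take $m=\lceil K^{u+\eta}\rceil$ and $M=4\lceil K^{v+\eta}\rceil$. Uniformly on that interval,
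$$N_1/\sqrt{N_0}\le K^{-\eta/2+o(1)} .$$
For $i\le m$, let $y=y_{1-i/M}$, so that $N_0+N_1=i$. The inequality $N_0\le m$ forces $y>0$ and $x\ge v-u-o(1)$.

If $x\le v+\eta$, then $N_1\le\sqrt{N_0}\le\sqrt i$. If $x>v+\eta$, then $N_1$ is at most its value at $x=v+\eta$. There $N_0=K^{o(1)}$, so $N_1\le1$. In both cases,
$$\sqrt i\,\Delta_G(i/M)\le\mu N_1/\sqrt i\le\sqrt\ell .$$
Theorem 3 now gives $\mathrm{Adv}(\theta_0,j)^2\le C\ell^5K^{-\eta}\to0$ for some $\theta_0$ and $j$. Finally, $\mathrm P_{\theta_0,j,G}(j\in\widehat S)\le\alpha+\mathrm{Adv}(\theta_0,j)$. The bound involves $V$ only through $V\wedge K$, which proves the last assertion. ∎

### A.5 Proof for Proposition 1

In this proof, constants may depend on the stated conditions. Consider a part of size $N\ge n/\ell$. Let $\bar g$ and $\bar\Sigma$ be the average gradient and the average Hessian at $\theta_k^*$, and let $\Sigma=\mathbb E\bar\Sigma$. By Rosenthal's inequality, $D=\|\bar g\|+\|\bar\Sigma-\Sigma\|$ satisfies $\mathbb ED^{2d}\le CN^{-d}$.

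Except with probability $CN^{-d}$, $D$ is below a small constant and the average of $b(X)$ is bounded. The empirical loss is then strongly convex on a fixed ball about $\theta_k^*$. By convexity, its minimizer lies inside this ball, within $C\|\bar g\|$ of $\theta_k^*$. Expanding the score equation gives
$$\|\widehat\theta-\theta_k^*+\Sigma^{-1}\bar g\|\le CD^2 .$$
By Markov's inequality, $C\sqrt N D^2$ exceeds $m^{-1/2}/4$ with probability at most $C(m/N)^{d/2}$.

Sakhanenko (1985) showed that independent centered variables $\phi_i$ can be coupled with independent centered normal variables $\phi_i'$ of the same variances so that
$$\mathbb E\Big|\sum_i(\phi_i-\phi_i')\Big|^{2d}\le C_d\sum_i\mathbb E|\phi_i|^{2d}.$$
Hence the $j$-th component of $-\sqrt N\Sigma^{-1}\bar g$ is within $m^{-1/2}/4$ of $\sigma_{kj}Z$, except with probability $CN(m/N)^d$. Here $Z\sim N(0,1)$ and $\sigma_{kj}$ is the sandwich standard deviation.

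Finally, $|(\sigma_{kj}-1)Z|$ exceeds $m^{-1/2}/4$ with probability at most $C(m\ell/n)^{d/2}$. Rounding contributes at most $\sqrt n\,e^{-\ell}\le m^{-1/2}/4$. Adding these errors proves the result. ∎

## Appendix B Proofs for Lemmas

Let $F$ be the distribution function of $Y=\xi+Z$. Put
$$L(y)=\frac{q(y)}{\varphi(y)}=\int e^{\xi y-\xi^2/2}\,dG(\xi),\qquad \tau(y)=\mathbb E(\xi\mid Y=y).$$
Differentiation gives Tweedie's formula $\tau=(\log L)'$, as well as $\tau'(y)=\mathrm{Var}(\xi\mid Y=y)\ge0$. By Fubini's theorem,
$$\Delta_G(a)=\frac1a\int_0^a\{\tau(y_{1-t})-\tau(y_t)\}\,dt=\int\tau'(y)\min\Big\{1,\frac{F(y)}a,\frac{1-F(y)}a\Big\}\,dy. \tag{8}$$

### B.1 Proof for Lemma 1

Formula (8) also holds for $W$, with its distribution function $\widetilde F$ and with $\widetilde\tau'(y)=\kappa^{-2}\mathrm{Var}(\xi\mid W=y)$. The variable $W$ has the law of $Y$ plus independent symmetric noise. Hence $\widetilde F\ge F/2$ and $1-\widetilde F\ge(1-F)/2$.

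The law of $\xi$ given $W=y$ is its law given $Y=y$, reweighted by $\exp\{\gamma(y-\xi)^2/2\}$. For $|y|\le3\sqrt\ell$, this weight lies in $[1,e^{16}]$. As $\mathrm{Var}(\xi)=\min_t\mathbb E(\xi-t)^2$, we obtain $\widetilde\tau'\ge c\tau'$ on this range.

For $|y|>3\sqrt\ell$, we have $F\wedge(1-F)\le e^{-2\ell}$. Since $\int\tau'\le2\sqrt\ell$, this range contributes at most $2\sqrt\ell\,e^{-\ell}$ to (8). ∎

### B.2 Proof for Lemma 2

For $i\le m$, let $I_i=[y_{i/M},y_{1-i/M}]$. Since $M\le e^{2\ell}$, these intervals lie in $[-3\sqrt\ell,3\sqrt\ell]$. By (8), $\Delta_G$ is nonincreasing, and the oscillation of $\tau$ on $I_i$ is at most $\Delta_G(i/M)$. Because $\mathbb E\tau(Y)=0$,
$$|\tau(y_{1/2})|\le\mathbb E|\tau(Y)-\tau(y_{1/2})|=\Delta_G(1/2)/2 .$$
Hence $|\tau|\le2\Gamma/\sqrt i$ on $I_i$.

For $y=\sqrt\ell$, the function $\xi\mapsto e^{\xi y-\xi^2/2}$ is increasing on the support of $G$. As $G$ has mean zero, $\tau(\sqrt\ell)\ge0$. Similarly, $\tau(-\sqrt\ell)\le0$. So the convex function $\log L$ has a minimizer $y^*\in[-\sqrt\ell,\sqrt\ell]$. Put $L^*=L(y^*)$ and $g=\log(L/L^*)$. Convexity gives
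$$0\le g(y)\le|\tau(y)|\,|y-y^*|\le A_*/\sqrt i\qquad\text{on }I_i. \tag{9}$$

We have $q-L^*\varphi=(1-e^{-g})q$, which lies between $0$ and $(g\wedge1)q$. The set $I_1^c$ and each set $I_i\setminus I_{i+1}$ have mass $2/M$ under $q$. Integrating, and using (9) and $M\ge4m$, we obtain
$$0\le1-L^*\le\frac{A_*}{\sqrt m}+\frac2M\Big(1+\sum_{i<m}\frac{A_*}{\sqrt i}\Big)\le\frac{3A_*}{\sqrt m}.$$
Writing $q-\varphi=(q-L^*\varphi)-(1-L^*)\varphi$ now gives
$$w\le\frac{18A_*^2}m\,\varphi+2(g\wedge1)^2q .$$

On $I_m$ we have $g\le A_*/\sqrt m\le1$, so $q\le e\varphi$ and the last term is at most $2eA_*^2\varphi/m$. Let $w_1$ be the last term restricted to $I_m^c$. Then $w_1\le2q$ and, by (9),
$$\int w_1\le\frac4M\Big(1+\sum_{i<m}\frac{A_*^2}i\Big)\le\frac{CA_*^2\ell}M .\qquad∎$$

### B.3 Proof for Lemma 3

We include a short version of Jayram's argument. For disjoint sets $J$ and $J'$, (2) gives $Q_JQ_{J'}=Q_\emptyset Q_{J\cup J'}$ pointwise. Hence $h(Q_J,Q_{J'})=h(Q_\emptyset,Q_{J\cup J'})$.

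Let $J_1,\dots,J_N$ be a partition of $[K]$, with $N$ even and empty parts allowed. Since $h$ is a Hilbert space distance,
$$\sum_{a<b}h^2(Q_{J_a},Q_{J_b})\le N\sum_ah^2(Q_\emptyset,Q_{J_a}).$$
A uniformly random perfect matching contains each pair with probability $1/(N-1)$. We can therefore merge the parts in pairs while increasing $\sum_ah^2(Q_\emptyset,Q_{J_a})$ by a factor of at most $N/(N-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge until one part remains. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

### B.4 Proof for Lemma 4

Fix a point $\sigma$, and write $b(z)=\nu_z(\sigma)$, $b_0=\int b\varphi$ and $b_1=\int bq$. Then $b_1-b_0=\int(b-b_0)(q-\varphi)$. By the Cauchy–Schwarz inequality,
$$(b_1-b_0)^2\le\int(\sqrt b-\sqrt{b_0})^2w\cdot\int(\sqrt b+\sqrt{b_0})^2(q+\varphi)\le6(b_0+b_1)\int(\sqrt b-\sqrt{b_0})^2w .$$
Use $(b_0+b_1)(\sqrt{b_1}-\sqrt{b_0})^2\le(b_1-b_0)^2$ and sum over $\sigma$. ∎

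### B.5 Proof for Lemma 5

Fix $k$. Write $D=\vartheta+Z'$ and $Y_k=D+Z''$, where $Z'$ and $Z''$ are independent $N(0,I_p/2)$ vectors. Given $D$, the pairs $(\vartheta_j,Y_{kj})$ are independent over $j$. Hence
$$\mathcal I_j:=I(\vartheta_j,Y_{kj};\Pi_k\mid D)\qquad\text{satisfies}\qquad\sum_j\mathcal I_j\le H(\Pi_k). \tag{10}$$

Fix $j$. Let $\lambda_{t,y}$ be the law of $\Pi_k$ given $D_{-j}$, $\vartheta_j=t$ and $Y_{kj}=y$. Further conditioning on $D_j$ does not change it. The vectors $\vartheta_{-j}$ and $Y_{k,-j}$ are independent given $D_{-j}$. So (2) yields $\lambda_{t,y}(\sigma)=a_\sigma(t)b_\sigma(y)$, where
$$a_\sigma(t)=\mathrm P(Y_{-k}\in B_{k,\sigma}\mid\vartheta_j=t,D_{-j}),\qquad
b_\sigma(y)=\mathrm P\{(y,Y_{k,-j})\in A_{k,\sigma}\mid D_{-j}\}.$$
Regard $\psi(t,y)=\sqrt{\lambda_{t,y}}$ as a point of the Hilbert space with squared norm $\mathbb E\sum_\sigma(\cdot)^2$, the expectation being over $D_{-j}$.

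*Changing only the block's input.* We have
$$\nu_{\vartheta,y}(\sigma)=\mathrm P(Y_{-k}\in B_{k,\sigma}\mid\vartheta)\;\mathbb E\{b_\sigma(y)\mid\vartheta_{-j}\}.$$
The function $(\sqrt x-\sqrt{x'})^2$ is jointly convex. Jensen's inequality, followed by conditioning on $D_{-j}$, gives the first inequality in
$$\mathbb E\{h^2(\nu_{\vartheta,y},\nu_{\vartheta,y'})\mid\vartheta_j=t\}\le\|\psi(t,y)-\psi(t,y')\|^2\le2\|\psi(t,y)-\psi(t',y')\|^2 . \tag{11}$$
The second holds for every $t'$ and is due to Bar-Yossef et al. (2004). Indeed, by the arithmetic–geometric mean inequality,
$$\begin{aligned}
h^2(\lambda_{t,y},\lambda_{t,y'})+h^2(\lambda_{t',y},\lambda_{t',y'})
&=4-2\sum_\sigma\{a_\sigma(t)+a_\sigma(t')\}\sqrt{b_\sigma(y)b_\sigma(y')}\\
&\le2h^2(\lambda_{t,y},\lambda_{t',y'}).
\end{aligned}$$

*Moving both inputs together.* Let $\bar\psi(x)$ be the square root of the law of $\Pi_k$ given $D_{-j}$ and $D_j=x$. Then
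$$\mathcal I_j\ge\mathbb E\|\psi(\vartheta_j,Y_{kj})-\bar\psi(D_j)\|^2 .$$
For integers $-R\le i\le R-2$, the density of $(\vartheta_j,Y_{kj},D_j)$ is at least $c/R$ on $[i,i+2)^3$. Each point lies in at most two such cubes. Therefore
$$e_i:=\int_{[i,i+2)^3}\|\psi(t,y)-\bar\psi(x)\|^2\,dt\,dy\,dx\qquad\text{satisfies}\qquad\sum_ie_i\le CR\,\mathcal I_j .$$

Let $\square_i=[i,i+1)^2$, and let $\psi_i$ be the average of $\psi$ over $\square_i$. Comparing with $\bar\psi(x)$ and averaging over $x\in[i,i+2)$ shows that each of
$$\int_{\square_i}\|\psi-\psi_i\|^2,\qquad\int_{\square_{i+1}}\|\psi-\psi_{i+1}\|^2,\qquad\|\psi_i-\psi_{i+1}\|^2$$
is at most $e_i$. Telescoping and the Cauchy–Schwarz inequality give
$$\int_{\square_i}\|\psi-\psi_0\|^2\le CR^2\,\mathcal I_j\qquad\text{for all }-R\le i<R. \tag{12}$$

*Conclusion.* Let $t=\vartheta_j$ be uniform on $[-R/2,R/2)$, and put $y'=t+z$. Draw $y$ uniformly from the interval $[i,i+1)$ that contains $t$, and $t'$ uniformly from the one that contains $y'$. Both $(t,y)$ and $(t',y')$ have densities at most $1/R$, supported on the $2R$ squares in (12). By (11) and (12),
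$$\mathbb E_j\,h^2(\nu_{\vartheta,y},\nu_{\vartheta,\vartheta_j+z})\le CR^2\,\mathcal I_j .$$
Given $\vartheta$, the density of $y-\vartheta_j$ is at most $\varphi/\varphi(1)$. So (5) gives
$$\mathbb E_j\,h^2(\nu_{\vartheta,y},\nu_\vartheta)\le C\,I(Y_{kj};\Pi_k\mid\vartheta).$$
Apply the triangle inequality and sum over $j$. The result follows from (10) and from $\sum_jI(Y_{kj};\Pi_k\mid\vartheta)\le H(\Pi_k)$. ∎
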